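\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition} \newtheorem{assumption}{Assumption}
\theoremstyle{remark} \newtheorem{remark}{Remark}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sat}{sat}

\title{\LARGE \bf
Coordinated Path Following of UAVs with Logarithmic Local Error over Time-Varying Digraphs Locally Connected in an Integral Sense}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article determines how well two UAVs of a large fleet can be coordinated in time when they pass close to each other. The UAVs start synchronized, keep time with rate error $\rho$, and move more slowly than information through an airspace of size $N$. Links are one-way, intermittent and free of delay. The UAVs in each cube are assumed to be connected in an integral sense over a window proportional to its side. The pace of a UAV may deviate from the desired one by a margin $\mu\le1/2$. If $\mu$ is at least a constant multiple of $\rho\log N$, an event-triggered algorithm in which each UAV uses its own position keeps the error between nearby UAVs at $O(\rho\log N)$, even when they meet for the first time. For all $\mu$ above a constant multiple of $\rho$, the optimal error is shown to be of order $\rho(\log N+N2^{-\Theta(\mu/\rho)})$, so a logarithmic margin is also necessary. With that margin, every algorithm that ignores the trajectories has error at least $\rho N/\mathrm{polylog}\,N$. The lower bounds concern deterministic algorithms and fleets of unrestricted size and density.
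\end{abstract}

\section{INTRODUCTION}
Missions such as area search, sequential landing and corridor traffic place many UAVs in one airspace. Their paths cross, and the vehicles stay apart because they reach the crossings at different times.

Coordinated path following handles such missions in three layers. A planner produces deconflicted trajectories \cite{Choe}. A path-following controller keeps each UAV near a target that moves along its trajectory \cite{Cichella13}. A consensus law aligns the virtual times that drive the targets. Space and time are thereby decoupled: the last layer works without the geometry of the mission. The planner must separate crossings by at least the coordination error that this layer leaves.

Coordination laws have been analyzed over fixed bidirectional graphs \cite{Kaminer}, over bidirectional graphs connected in an integral sense \cite{Xargay,Cichella15}, and over digraphs connected in that sense \cite{KangA}. Kang, Kaminer, Cichella and Hovakimyan \cite{KangB} showed that event-triggered communication (ETC) suffices in the last setting. These results bound the disagreement of the entire fleet, and the bound of \cite{KangB} grows at least exponentially with the number of UAVs. Some growth is unavoidable, since distant vehicles drift apart while information travels between them. Safety, however, depends only on the \emph{local error}, between UAVs that are close to each other. This raises the question of how small the local error can be in a large fleet.

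For clocks in a computer network, the corresponding problem is gradient clock synchronization, introduced by Fan and Lynch \cite{FanLynch}; see also \cite{MeierThiele}. On a fixed bidirectional graph of diameter $D$, the optimal error between neighbors is $\Theta(\log D)$, and rate corrections of the order of the clock drift suffice \cite{LLW}. Later work treats slowly changing measurement errors \cite{Lenzen} and a fixed layered directed grid \cite{TRIX}. For dynamic graphs \cite{KLO}, the optimal algorithm of \cite{KLLO} attains the logarithmic bound on a bidirectional link once that link has existed for a time of order $D$. This does not cover passing vehicles, whose links may all be brief and one-way.

The contributions of this paper are as follows. We assume a synchronized start, time bases with rate error $\rho$, delay-free links, UAVs slower than information, and integral connectivity in every cube. The last condition is a local strengthening of the one in \cite{KangB}. Let $N$ be the size of the airspace and $\mu\le1/2$ the permitted pace deviation. First, if $\mu$ is at least a constant multiple of $\rho\log N$, an ETC algorithm that uses the position of each UAV has local error $O(\rho\log N)$ at all times (Theorem~\ref{thm:upper}). No link has to last or to be reciprocated, and no leader is known. Second, for $\mu$ above a constant multiple of $\rho$, the optimal local error is of order $\rho(\log N+N2^{-\Theta(\mu/\rho)})$ (Corollary~\ref{cor:tight}). Hence the margin $\mu=O(\rho)$, which suffices on a fixed graph, forces an error linear in $N$ when vehicles move. Third, decoupling space and time is costly. With $\mu$ of order $\rho\log N$, an algorithm that ignores the trajectories has local error at least $\rho N/\mathrm{polylog}\,N$, whatever it transmits (Theorem~\ref{thm:decoupled}). Both lower bounds are for deterministic algorithms and place no limit on the number or density of the UAVs.

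Several ingredients are borrowed. The agreement step is the amortized midpoint rule of Charron-Bost, F\"ugger and Nowak \cite{CFN16}. Attaching state to locations, to be maintained by whichever vehicles are nearby, is an idea from \cite{VSA}. The interpolation is a hierarchical basis \cite{Yserentant}. The logarithmic term of the lower bound adapts the method of \cite{FanLynch,MeierThiele,LLW}, and the observation that the error on a new link cannot be removed quickly appears in \cite{KLO}.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:frame} states the assumptions and the problem. Section~\ref{sec:main} presents and analyzes the algorithm. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:concl} concludes.

\section{PRELIMINARIES}\label{sec:prelim}
\subsection{Graph Theory}
The network is a time-varying digraph on $\{1,\dots,n\}$ with edge set $\mathcal E(t)$. If $(i,j)\in\mathcal E(t)$, then $i$ can receive from $j$ at time $t$. Each edge is present on a locally finite union of closed intervals.

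Fix a relay time $\tau>0$. We say that $j$ \emph{reaches} $i$ over $[s,t]$ if $j=i$, or if there are vertices $j=i_0,\dots,i_l=i$ and times $s=t_0<\dots<t_l\le t$ such that
\[
(i_k,i_{k-1})\in\mathcal E(t_k),\quad t_k-t_{k-1}\ge\tau,\quad k=1,\dots,l.
\]

\subsection{Notation}
The symbol $\|\cdot\|$ denotes the maximum norm, and $Q(x,r)=\{p\in\mathbb R^3:\|p-x\|\le r\}$. For a finite set $S\subset\mathbb R$, $\diam S=\max S-\min S$. We write $a_+=\max\{a,0\}$, and $\sat_a$ is the projection onto $[-a,a]$. Bounds on derivatives refer to absolutely continuous functions and hold almost everywhere.

\section{TIME-COORDINATED PATH-FOLLOWING FRAMEWORK}\label{sec:frame}
\subsection{Path Following of a Single UAV}
UAV $i$ has a desired trajectory $p_{d,i}:[0,\infty)\to\mathbb R^3$ and a virtual time $\gamma_i(t)$. A path-following controller keeps its position $p_i(t)$ close to $p_{d,i}(\gamma_i(t))$. Time is scaled so that the desired pace is $1$. Since the speed range of a UAV is limited, the virtual time must respect a \emph{pace margin} $\mu\le1/2$:
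\begin{equation}\label{eq:pace}
|\dot\gamma_i(t)-1|\le\mu .
\end{equation}

\subsection{Time Coordination of Multiple UAVs}
If all UAVs could follow a common clock, the choice $\gamma_i(t)=t$ would need no communication. We therefore give each UAV only its own \emph{time base} $\theta_i(t)$, the progress it would make without coordination.

The assumptions involve a length $R$, a time $T\ge20\tau$, a size $N\ge4$, and numbers $\rho>0$ and $\nu\in(0,1)$, all known to the UAVs.

\begin{assumption}\label{as:clock}
For all $i$, $\theta_i(0)=\gamma_i(0)=0$ and $|\dot\theta_i-1|\le\rho$.
\end{assumption}

\begin{assumption}\label{as:link}
Communication is directional and has no delay. The latest sample of UAV $j$ is passed to UAV $i$ as soon as $(i,j)\in\mathcal E(t)$, together with its age as measured by $\theta_j$.
\end{assumption}

\begin{assumption}\label{as:speed}
Each UAV knows its position. Moreover, $p_i(t)\in Q(0,NR)$ and $\|\dot p_i\|\le\nu R/T$.
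\end{assumption}

\begin{assumption}\label{as:conn}
Let $x\in\mathbb R^3$, $r\ge1$ and $t\ge rT$. For any two UAVs located in $Q(x,rR)$ at time $t$, some UAV located in $Q(x,rR)$ at time $t$ reaches both of them over $[t-rT,t]$.
\end{assumption}

\begin{remark}
Assumption~\ref{as:link} is the transmission rule of \cite{KangB}, with the age in place of a time stamp. Assumption~\ref{as:conn} is a local form of the connectivity condition used there. Indeed, suppose that the edges among $k$ UAVs contain a spanning tree over every window of length $T_0$. In a product of $k-1$ rooted digraphs on $k$ vertices with self-loops, any two vertices have a common in-neighbor \cite{CFN15}. So any two of these UAVs are reached from a common one within time $(k-1)(T_0+\tau)$. Assumption~\ref{as:conn} asks for this property in every cube, within a time proportional to its side. Thus $R/T$ measures the speed of information. The common UAV is unknown and may depend on the pair and on $t$.
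\end{remark}

\noindent\textit{Problem (Local Time-Coordination Problem):} Under Assumptions~\ref{as:clock}--\ref{as:conn} and the constraint \eqref{eq:pace}, find a decentralized algorithm that minimizes the worst-case local error
\begin{equation}\label{eq:E}
E=\sup\big\{|\gamma_i(t)-\gamma_j(t)|:\ \|p_i(t)-p_j(t)\|\le R\big\}.
\end{equation}
The supremum is over all $n$, all executions that satisfy the assumptions, and all $i$, $j$ and $t$.

\begin{remark}
The number $E$ is a sufficient temporal separation for the planner. Let the path-following errors be at most $\epsilon$, and let $d\le R$ be a safety distance. Suppose that $\|p_{d,i}(s)-p_{d,j}(s')\|\ge d+2\epsilon$ whenever $i\ne j$ and $|s-s'|\le E$. If two UAVs were closer than $d$, their virtual times would differ by at most $E$, and this inequality would be violated. Hence the safety distance is always kept.
\end{remark}

Outside the statements of the theorems and the corollary, we use units in which $R=T=1$.

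\section{MAIN RESULT}\label{sec:main}
The algorithm attaches virtual time to places. Nested meshes cover the product of the airspace and the virtual-time axis. Shortly before a mesh node is needed, the UAVs near it agree approximately on a clock for it, starting from the clocks of the next coarser mesh. Each mesh adds only $O(\rho)$ to the slope of the interpolated field, and each UAV tracks this field at its own position.

Since $\nu<1$, there is an integer $K\ge2$ with $(1+\nu)^K<q\triangleq2^K-1$. Choose $\beta$ and $\kappa$ with $\nu<\beta<\kappa-1$ and $\kappa^K<q$, and set
\begin{equation}\label{eq:const}
\begin{gathered}
\zeta=\min\{\beta-\nu,\ \kappa-1-\beta,\ q-\kappa^K\}\in(0,1),\\
A=(5q+1)/\zeta^2,\qquad B=3\cdot2^K(qA+5).
\end{gathered}
\end{equation}
These constants depend only on $\nu$. Given an integer \emph{depth} $m\ge1$, let
\[
M=\min\{m,\lfloor\log_q4N\rfloor\},\qquad\sigma_\ell=4Nq^{-\ell}.
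\]
Then $\sigma_\ell\ge1$ for $0\le\ell\le M$.

A \emph{node} of level $\ell\in\{1,\dots,M\}$ is a point $w=(x,g)$ of $\sigma_\ell(\mathbb Z^3\times\mathbb Z_{\ge0})$, labeled with its level. Its weight function is
\[
\phi_w(p,\gamma)=\Big(1-\frac{|\gamma-g|}{\sigma_\ell}\Big)_{\!+}\prod_{k=1}^3\Big(1-\frac{|p^{(k)}-x^{(k)}|}{\sigma_\ell}\Big)_{\!+},
\]
where the superscripts denote coordinates. A node of level $0$ is a number $g\in\sigma_0\mathbb Z_{\ge0}$, and its weight function is the first factor alone. The weights of each level sum to $1$ on $\mathbb R^3\times[0,\infty)$.

The \emph{parents} of a node $w=(x,g)$ of level $\ell\ge1$ are the nodes $v$ of level $\ell-1$ with $\phi_{vw}\triangleq\phi_v(x,g)>0$. A node $g>0$ of level $0$ has the single parent $v=g-\sigma_0$, with $\phi_{vw}=1$.

A \emph{clock} held by UAV $i$ is a function $c(t)=\theta_i(t)+\text{constant}$. UAV $i$ will hold an \emph{output clock} $c_{i,w}$ for certain nodes $w$. The proposed control law is
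\begin{equation}\label{eq:law}
\begin{aligned}
\dot\gamma_i&=\dot\theta_i\Big(1+\sat_{\mu/2}\frac{\Gamma_i-\gamma_i}{\sigma_M}\Big),\\
\Gamma_i(t)&=\sum_{w\text{ of level }M}\phi_w(p_i(t),\gamma_i(t))\,c_{i,w}(t).
\end{aligned}
\end{equation}
If a clock with nonzero weight is missing, we put $\Gamma_i=\gamma_i$; this will not occur under the assumptions. The law prescribes $d\gamma_i/d\theta_i$, so it can be run without access to $t$.

The output clocks are computed from a table. The table of a UAV consists of \emph{records} labeled $(w,k)$, each holding a lower and an upper clock. To \emph{merge} a clock into a record is to keep the smallest and the largest among this clock and those already present.

A node of level $\ell$ is \emph{early} if $g\le4qA\sigma_\ell$. For such a node every UAV holds $c_{i,w}=\theta_i$ from time $0$. For any other node $w=(x,g)$ of level $\ell\ge1$, let $u_k=\kappa^{K-k}A\sigma_\ell$. A UAV $i$ that holds the output clocks of all parents of $w$ forms the input clock
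\[
c_i^0=\textstyle\sum_v\phi_{vw}\,c_{i,v},
\]
and skips $w$ if this clock already reads more than $g-u_0$. Otherwise, for $k=0,\dots,K$, it performs \emph{stage} $k$ at the time $t_i^k$ when $c_i^0$ reads $g-u_k$:
\begin{enumerate}
\item If $p_i\notin Q(x,\beta u_k)$, it fails the stage and abandons $w$.
\item If $k\ge1$, it defines $c_i^k$ as the mean of the two clocks in its record $(w,k-1)$.
\item If $k<K$, it merges $c_i^k$ into its record $(w,k)$. If $k=K$, it sets $c_{i,w}=c_i^K$.
\end{enumerate}
The nodes of level $0$ that are not early are treated in the same way, but with $K$ replaced by $1$, with $u_0=(A+\frac12)\sigma_0$ and $u_1=A\sigma_0$, and without step 1.

Tables are exchanged by ETC. An event is triggered at UAV $i$ when its table has been modified since its last event and $\theta_i$ has advanced by at least $\tau/2$ since that event. The UAV then takes a copy of the table as its new sample. A UAV that receives a sample uses its age to compute the current readings of the clocks in it. It creates clocks of its own with these readings and merges them into the corresponding records. It does so for all records, including those of nodes in which it takes no part.

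For the analysis, call $c(t)-t$ the \emph{offset} of a clock $c$ at time $t$.

\begin{lemma}\label{lem:relay}
Let $\rho<1/2$, and fix a label $(w,k)$.
\begin{enumerate}
\item Every clock in a record with this label descends by copying from a clock merged in step 3. Its offset has since changed by at most $\rho$ times the elapsed time.
\item Suppose that UAV $a$ merges a clock with offset $o$ at time $s$, and reaches UAV $i$ over a subinterval of $[s,t]$. Then at time $t$ the upper clock of UAV $i$ has offset at least $o-\rho(t-s)$, and its lower clock has offset at most $o+\rho(t-s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The offset of a clock in a table or sample changes at rate at most $\rho$, and copying preserves it. This gives the first claim. Merging can only raise an upper clock or reduce a lower one. A modified table is sampled within time $\tau/(2(1-\rho))<\tau$. The second claim therefore follows by induction along the path from $a$ to $i$.
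\end{proof}

We will assign a reference offset $y(w)$ to each node; no UAV needs to know it. Put $\bar y(w)=\sum_v\phi_{vw}\,y(v)$, with the sum taken over the parents, and
\[
Y_\ell=\sum_{w\text{ of level }\ell}y(w)\,\phi_w,\qquad\Lambda=16Bq\rho\,(M+1).
\]

\begin{lemma}\label{lem:lip}
Let $y$ be defined on the levels $0,\dots,\ell$, where $\ell\le M$. Suppose that $y$ vanishes at early nodes, and that
\begin{equation}\label{eq:detail}
|y(w)-\bar y(w)|\le2Bq\rho\,\sigma_{\ell'}
\end{equation}
for each node $w$ of each level $\ell'\le\ell$. Then $Y_\ell(p,0)=0$, and $Y_\ell$ is $\Lambda$-Lipschitz on $\mathbb R^3\times[0,\infty)$.
\end{lemma}
\begin{proof}
Nodes with $g=0$ are early, so $Y_\ell(p,0)=0$. The function $Y_0$ is piecewise linear in $\gamma$ with slopes bounded by $2Bq\rho$. Since $q$ is an integer, $Y_{\ell'-1}$ is multilinear on each cell of level $\ell'$. Hence
\[
Y_{\ell'}-Y_{\ell'-1}=\sum_{w\text{ of level }\ell'}\big(y(w)-\bar y(w)\big)\phi_w .
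\]
By \eqref{eq:detail}, each of the four partial derivatives of this difference is bounded by $4Bq\rho$. Summing over the levels proves the claim.
\end{proof}

The next lemma shows that the agreement error shrinks in proportion to the mesh spacing.

\begin{lemma}\label{lem:nodes}
Let Assumptions~\ref{as:clock}--\ref{as:conn} hold, and let $\Lambda\le1/12$. There are numbers $y(w)$, zero at early nodes, that satisfy \eqref{eq:detail} and the following. Here $\sigma$ is the spacing of the level of $w$, and $t_w=g-y(w)$.
\begin{enumerate}
\item[(a)] Every output clock for $w$ is created by time $(t_w-A\sigma+\sigma/4)_+$. From its creation until $t_w+4\sigma$, its offset is within $B\rho\sigma$ of $y(w)$.
\item[(b)] If $w$ is early or of level $0$, every UAV obtains an output clock for $w$. Otherwise, every UAV located in $Q(x,(\beta A-2)\sigma)$ at time $t_w-A\sigma$ obtains one.
\end{enumerate}
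\end{lemma}
\begin{proof}
We use induction on the level, and on $g$ within level $0$. The parents of an early node are early, so \eqref{eq:detail} holds for it. Claim (a) holds because $\rho(4qA+4)\sigma\le B\rho\sigma$, and (b) is immediate.

Let $w$ not be early, and put
\begin{gather*}
\bar t=g-\bar y(w),\quad s_k=\bar t-u_k,\quad I=[\bar t-qA\sigma,\ \bar t+5\sigma],\\
\varepsilon=Bq\rho\sigma\le\sigma/12,\qquad\eta=\rho|I|=2^{-K}B\rho\sigma/3 .
\end{gather*}
We have $|\bar y(w)|\le\Lambda g$, by Lemma~\ref{lem:lip} or, at level $0$, by summing \eqref{eq:detail}. Thus $\bar t>2qA\sigma$ and $I\subset(0,\infty)$. Steps 1--4 treat the levels $\ell\ge1$, and Step 5 treats level $0$.

\emph{Step 1: timing.} Every parent $v$ has spacing $q\sigma$, and Lemma~\ref{lem:lip} gives $|t_v-\bar t|\le2q\sigma$. By (a), the output clocks for $v$ are created by time $\bar t-qA\sigma+3q\sigma$. This is at most $s_0-\sigma$, because $(q-\kappa^K)A\ge3q+1$. They remain accurate until $t_v+4q\sigma\ge\bar t+5\sigma$. So every input clock for $w$ exists by time $s_0-\sigma$, and its offset stays within $\varepsilon$ of $\bar y(w)$ until the end of $I$. Consequently no UAV skips $w$, and
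\begin{equation}\label{eq:timing}
|t_i^k-s_k|\le\sigma/12 .
\end{equation}

\emph{Step 2: participation.} We claim that a UAV $j$ located in $Q(x,\beta u_k+\sigma)$ at time $s_k$ forms an input clock and passes the stages $0,\dots,k-1$.

Let $v=(x',g')$ be a parent that is neither early nor of level $0$. The time $t_v-qA\sigma$ precedes $s_k$ by at most $qA\sigma-u_k+2q\sigma$. At that time the distance from UAV $j$ to $x'$ is at most
\[
\beta u_k+\nu(qA\sigma-u_k)+(3q+1)\sigma\le(\beta A-2)q\sigma,
\]
since $(\beta-\nu)(qA\sigma-u_k)\ge\zeta^2A\sigma=(5q+1)\sigma$. By (b), UAV $j$ holds the output clocks of all parents. For $k'<k$, its distance from $x$ at time $t_j^{k'}$ is at most
\[
\beta u_k+\nu(u_{k'}-u_k)+2\sigma\le\beta u_{k'},
\]
since $(\beta-\nu)(u_{k'}-u_k)\ge\zeta(\kappa-1)A\sigma\ge2\sigma$. This proves the claim.

\emph{Step 3: contraction.} Let $S_k$ be the set of the offsets of $c_i^k$ at time $t_i^k$, over the UAVs $i$ that pass stage $k$. By Lemma~\ref{lem:relay}, the elements of $S_k$ lie within $\varepsilon+k\eta$ of $\bar y(w)$.

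Suppose that $i$ and $j$ pass stage $k\ge1$. By \eqref{eq:timing}, both are in $Q(x,r)$ at time $t'$, where
\[
r=\beta u_k+\sigma/2\ge1,\qquad t'=s_k-\sigma/4 .
\]
Since $s_k-s_{k-1}=(\kappa-1)u_k$ and $(\kappa-1-\beta)u_k\ge\sigma$, we have $t'-r\ge s_{k-1}+\sigma/4>0$. Assumption~\ref{as:conn} gives a UAV $a$, located in $Q(x,r)$ at time $t'$, that reaches $i$ and $j$ over $[t'-r,t']$. At time $s_k$ it lies in $Q(x,\beta u_k+\sigma)$. By Step 2 and \eqref{eq:timing}, it passed stage $k-1$ before $t'-r$, and merged a clock with some offset $o\in S_{k-1}$.

Let $l_i\le h_i$ be the offsets in the record $(w,k-1)$ of UAV $i$ at time $t_i^k$, and define $l_j,h_j$ likewise. Lemma~\ref{lem:relay} gives $l_i\le o+\eta$, $h_j\ge o-\eta$ and $h_i-l_j\le\diam S_{k-1}+2\eta$. The two means differ by $\frac12(h_i-l_j)+\frac12(l_i-h_j)$. Therefore
\begin{equation}\label{eq:contract}
\diam S_k\le\tfrac12\diam S_{k-1}+2\eta .
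\end{equation}

\emph{Step 4: choice of $y(w)$.} Let $y(w)$ be the mean of $\min S_K$ and $\max S_K$, or $\bar y(w)$ if $S_K$ is empty. Then $|y(w)-\bar y(w)|\le\varepsilon+K\eta\le2\varepsilon$, which is \eqref{eq:detail}. In particular $|t_w-\bar t|\le\sigma/6$. With \eqref{eq:timing}, this gives the creation time in (a).

If $S_K$ is not empty, then \eqref{eq:contract} yields $\diam S_K\le2^{1-K}\varepsilon+4\eta$. Until the end of $I$, the offset of an output clock therefore differs from $y(w)$ by at most
\[
2^{-K}\varepsilon+3\eta=2^{-K}(q+1)B\rho\sigma=B\rho\sigma .
\]
This proves (a). A UAV as in (b) stays in $Q(x,\beta u_K)$ during $[s_K-\sigma,s_K+\sigma]$. By Step 2 and \eqref{eq:timing}, it passes all stages.

\emph{Step 5: level $0$.} The parent $v$ has $t_v=\bar t-\sigma$. By induction, every UAV holds an input clock by time $s_0-\sigma/4$, with offset within $B\rho\sigma$ of $\bar y(w)$ until $\bar t+3\sigma$. Thus \eqref{eq:timing} holds. Apply Assumption~\ref{as:conn} to the whole airspace, with $r=N=\sigma/4$ and $t'=s_1-\sigma/12$. Since $t'-r=s_0+\sigma/6$, the argument for \eqref{eq:contract} gives $\diam S_1\le B\rho\sigma+2\eta$.

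Let $y(w)$ be the mean of $\min S_1$ and $\max S_1$. Then $|y(w)-\bar y(w)|\le B\rho\sigma+\eta\le2\varepsilon$, which gives \eqref{eq:detail} and the creation time as before. Until the end of $I$, the output offsets lie within $B\rho\sigma/2+2\eta\le B\rho\sigma$ of $y(w)$. No UAV abandons $w$, so (b) holds.
\end{proof}

The performance of the algorithm is given by the following theorem.

\begin{theorem}\label{thm:upper}
There is a constant $C_1$, depending only on $\nu$, with the following property. Let Assumptions~\ref{as:clock}--\ref{as:conn} hold, and let $C_1\rho m\le\mu\le1/2$. Then the algorithm of depth $m$ satisfies \eqref{eq:pace}, and for all $i$, $j$ and $t\ge0$,
\begin{equation}\label{eq:upper}
|\gamma_i-\gamma_j|\le C_1\rho T\Big(m+m\frac{\|p_i-p_j\|}{R}+N2^{-m}\Big).
\end{equation}
Consecutive events of a UAV are at least $\tau/3$ apart. In particular, if $C_1\rho\lceil\log_2N\rceil\le\mu\le1/2$, then the depth $\lceil\log_2N\rceil$ gives $E\le3C_1\rho T\lceil\log_2N\rceil$.
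\end{theorem}
\begin{proof}
Take $C_1\ge192Bq$, so that $6\Lambda\le\mu$ and $\Lambda\le1/12$. By \eqref{eq:law}, $|\dot\gamma_i-1|\le\rho+(1+\rho)\mu/2\le\mu$ on any network. Events are at least $\tau/(2(1+\rho))\ge\tau/3$ apart.

Let $y$ be given by Lemma~\ref{lem:nodes}. Put $Y=Y_M$, $\sigma=\sigma_M$ and
\[
z_i(t)=\gamma_i(t)-t-Y(p_i(t),\gamma_i(t)),\qquad z_i(0)=0 .
\]
Suppose that $|z_i(t)|\le\sigma$, and let $w$ be a node of level $M$ with $\phi_w(p_i(t),\gamma_i(t))>0$. Then
\[
|t_w-t|\le|g-\gamma_i|+|z_i|+|Y(p_i,\gamma_i)-y(w)|\le3\sigma .
\]
If $w$ is neither early nor of level $0$, the distance from UAV $i$ to $x$ at time $t_w-A\sigma$ is at most $\sigma+\nu(A+3)\sigma$. This is at most $(\beta A-2)\sigma$, because $\zeta A\ge6$. In all cases, Lemma~\ref{lem:nodes} shows that UAV $i$ holds $c_{i,w}$ at time $t$, with offset within $B\rho\sigma$ of $y(w)$.

Hence no clock is missing while $|z_i|\le\sigma$, and $\Gamma_i-\gamma_i=d_i-z_i$ with $|d_i|\le B\rho\sigma\le\Lambda\sigma$. Therefore
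\[
\dot z_i=(\dot\theta_i-1)+\dot\theta_i\sat_{\mu/2}\frac{d_i-z_i}{\sigma}-\frac{d}{dt}Y(p_i,\gamma_i).
\]
By Lemma~\ref{lem:lip}, the last term is bounded by $3\Lambda/2$. If $4\Lambda\sigma\le z_i\le\sigma$, the saturated term is at most $-3\Lambda$. Since $\rho\le\Lambda/16$, we then have
\[
\dot z_i\le\rho-3\Lambda(1-\rho)+3\Lambda/2<0 .
\]
The case of negative $z_i$ is symmetric. Thus $|z_i(t)|\le4\Lambda\sigma$ for all $t$.

Lemma~\ref{lem:lip} now gives $|\gamma_i-\gamma_j|\le8\Lambda\sigma+\Lambda(\|p_i-p_j\|+|\gamma_i-\gamma_j|)$, and so
\[
|\gamma_i-\gamma_j|\le32Bq\rho\,(M+1)\big(8\sigma_M+\|p_i-p_j\|\big).
\]
If $M=m$, then $(M+1)\sigma_M\le4N(m+1)3^{-m}\le8N2^{-m}$. If $M<m$, then $\sigma_M<q$ and $(M+1)\sigma_M\le qm$. Enlarging $C_1$ yields \eqref{eq:upper}.
\end{proof}

\begin{remark}
The algorithm uses neither $n$ nor the graph, and \eqref{eq:upper} holds whether or not the two UAVs have ever communicated. Records need not be stored indefinitely. A record of $w$ may be dropped once one of its clocks reads $g$, since all stages of $w$ are over by then.
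\end{remark}

\section{FUNDAMENTAL LIMITS}\label{sec:lower}
This section shows that the error, the pace margin and the use of spatial information in Theorem~\ref{thm:upper} are all necessary. Path following is taken to be exact, so $p_i=p_{d,i}(\gamma_i)$.

The \emph{past} of $(i,t)$ consists of the pairs $(j,s)$ with $s\le t$ such that $j=i$, or a path leads from $j$ to $i$ along edges present at nondecreasing times in $[s,t]$. The \emph{view} of UAV $i$ at time $t$ consists of $i$, $\theta_i(t)$, and all tuples $(j,k,\theta_j(s),\theta_k(s))$ with $(j,s)$ in this past and $(j,k)\in\mathcal E(s)$. It is everything that UAV $i$ could learn through continuous communication of unlimited bandwidth.

A \emph{deterministic algorithm} is a rule that gives $\gamma_i(t)$ as a function of this view, of $n$ and the parameters, and of all the desired trajectories. It is \emph{decoupled} if it does not depend on the trajectories. It \emph{has margin} $\mu$ if $\gamma_i(0)=0$ and \eqref{eq:pace} holds for all trajectories, all networks and all time bases as in Assumption~\ref{as:clock}. The algorithm of Theorem~\ref{thm:upper} has margin $\mu$. Consensus laws such as that of \cite{KangB}, run on the onboard time bases with a limited pace, are decoupled, since their path-following term vanishes here.

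Fix an algorithm with margin $\mu$, where $\rho\le\mu\le1/2$, and an integer $N_0\le N$. A \emph{chain execution} has two kinds of UAVs, all on the interval $[0,N_0]$ of the first axis.

The \emph{relays} $0,\dots,N_0$ start at the integer points and keep their order, and relay $0$ never moves. Consecutive relays are separated by a \emph{gap}. A gap is initially \emph{open}. It may be declared \emph{closed} once its length is zero, and it then keeps that length and stays closed. Each gap has a set of times at which it is \emph{active}. Two relays are linked in both directions when no open gap lies between them, or when exactly one does and it is active.

There is also one \emph{shuttle} for each pair of integer points of $[0,N_0]$. Its desired trajectory runs back and forth between them at speed $\nu/2$, so its actual speed lies in $[\nu/4,3\nu/4]$. Shuttles always receive from all UAVs and never transmit to a relay.

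A chain execution is required to satisfy Assumption~\ref{as:clock} and three further conditions:
\begin{enumerate}
\item[(i)] the relays move at speed at most $\nu$;
\item[(ii)] of any two consecutive open gaps, at least one has length $1$;
\item[(iii)] every gap is active or closed at some time in each interval of length $1/20$.
\end{enumerate}

\begin{lemma}\label{lem:adm}
Chain executions satisfy Assumptions~\ref{as:speed} and~\ref{as:conn}.
\end{lemma}
\begin{proof}
Only Assumption~\ref{as:conn} needs proof. We show that, of two UAVs in $Q(x,r)$ at time $t\ge r$, one reaches the other over $[t-r,t]$. This is clear if either is a shuttle. Two relays are at most $4r$ apart at time $t-r$. By (ii), at most $8r+1\le9r$ open gaps then lie between them. So they are joined by at most $9r$ hops, each across at most one open gap. By (iii), each hop can be made within time $\tau+1/20\le1/10$.
\end{proof}

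Put $\delta=1/200$, $\lambda=\delta/12$ and $t^*=N_0$. A run of consecutive open gaps \emph{alternates} if, up to a common time shift, every second gap is active exactly on $[0,\delta]+4\delta\mathbb Z$ and the others exactly on $[2\delta,3\delta]+4\delta\mathbb Z$. The active times of adjacent gaps are then at least $\delta$ apart. Hence
\begin{equation}\label{eq:cross}
\text{crossing $l$ of these gaps takes time at least }(l-1)\delta .
\end{equation}

A \emph{segment} is a pair of relays $i,j$ separated by $r\ge1$ open gaps at time $t^*$. Its \emph{length} is $r$, and its \emph{slope} is $|\gamma_i(t^*)-\gamma_j(t^*)|/r$. It is \emph{quiet} if, after time $t^*-2\lambda r$, the relays do not move, no gap is newly closed, all open gaps have length $1$, all time bases have rate $1$, and the open gaps between $i$ and $j$ alternate. When a segment is divided into shorter ones, one of them has at least the same slope, by the triangle inequality.

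\begin{lemma}\label{lem:shuttle}
If a chain execution has a quiet segment of length $r$ and slope $s$, then $E\ge s$. If also $s\ge64\mu/\nu$, then $E\ge\rho r$.
\end{lemma}
\begin{proof}
Dividing into segments of length $1$ gives $E\ge s$. The two ends of the segment rest at integer points, and the corresponding shuttle visits both during $[t^*,t^*+8r/\nu]$. At each visit, its virtual time is within $E$ of that of the relay. A difference of virtual times changes at rate at most $2\mu$. Hence $sr\le2E+32\mu r/\nu$. If $s\ge64\mu/\nu$, this gives $E\ge16\mu r/\nu\ge\rho r$.
\end{proof}

The next two lemmas increase the slope. The first uses drift and applies to every algorithm. The second uses motion that a decoupled algorithm cannot observe.

\begin{lemma}\label{lem:drift}
Suppose that a chain execution in which the relays never move has a quiet segment of even length $r\ge4$ and slope $s$. Then another chain execution, with the same desired trajectories, has a quiet segment of length $r/2$ and slope at least $s+\lambda\rho/2$.
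\end{lemma}
\begin{proof}
Name the ends $i,j$ so that $\gamma_i(t^*)\ge\gamma_j(t^*)$, and let $k$ be the middle relay. Put $t_1=t^*-2\lambda r$ and
\[
\psi(t)=t+\rho\min\{(t-t_1)_+,\ \lambda r\}.
\]
For each relay $a$ strictly on the same side of $k$ as $i$, replace $\theta_a$ by $\theta_a\circ\psi$. Make each gap on that side active at $t$ exactly when it was active at $\psi(t)$. The new rates lie in $[1-\rho,1+\rho]$, because the old rates were $1$ after $t_1$. Inactive periods do not become longer, so (iii) persists.

By \eqref{eq:cross}, in the old execution a path that leaves $k$ at or after $t_1$ needs time at least $(r/2-1)\delta\ge3\lambda r$ to arrive at $i$ or $j$. The same holds for $j$ in the new execution. Also, $t^*<\psi(t^*)<t_1+3\lambda r$. Therefore the view of $j$ at $t^*$ is unchanged, and the new view of $i$ at $t^*$ equals its old view at $\psi(t^*)=t^*+\rho\lambda r$.

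Since $\dot\gamma_i\ge1/2$, the difference $\gamma_i(t^*)-\gamma_j(t^*)$ grows by at least $\rho\lambda r/2$. One half of the segment thus has the required slope. After $t^*-\lambda r$ the map $\psi$ is a translation, so both halves are quiet.
\end{proof}

\begin{lemma}\label{lem:squeeze}
Let the algorithm be decoupled, and put $H=\lceil1/(\lambda\nu)\rceil$. Suppose that a chain execution has a quiet segment of slope $s$ whose length $r$ is divisible by $16H$. Then another chain execution has a quiet segment of length $3r/(4H)$ and slope at least $4s/3$.
\end{lemma}
\begin{proof}
The virtual times depend only on the network and the time bases, and they are strictly increasing. Any motion $p_i$ of the relays can therefore be realized by the choice $p_{d,i}=p_i\circ\gamma_i^{-1}$.

Choose a subsegment $i,j$ of length $r'=r/H$ and slope at least $s$. Call its middle $r'/2$ open gaps, together with all relays located at their endpoints, the \emph{block}. Put
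\[
t_2=t^*-\tfrac32\lambda r',\qquad t_1=t_2-r'/(4\nu).
\]
The choice of $H$ gives $t_1>t^*-2\lambda r$. During $[t_1,t_2]$, shrink every second open gap of the block linearly to length $0$. Keep all other lengths, and the network, unchanged. No relay moves farther than $r'/4$, so (i) and (ii) hold.

At time $t_2$, close these $r'/4$ gaps. Their number is even. We can therefore reschedule the remaining open gaps of the block so that all open gaps between $i$ and $j$ alternate from then on. An inactive period that contains $t_2$ lasts at most $6\delta$, so (iii) holds.

The networks of the two executions agree before $t_2$. Every edge in which they later differ has an endpoint in the block. In both executions, $r'/4$ alternating gaps separate the block from each of $i$ and $j$. Since $r'\ge16$, crossing them takes time at least
\[
(r'/4-1)\delta>r'\delta/8=t^*-t_2 .
\]
Thus the views of $i$ and $j$ at $t^*$ are unchanged, and so are their virtual times. They now form a quiet segment of length $3r'/4$.
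\end{proof}

\begin{theorem}\label{thm:lower}
There are $c_2,C_2>0$, depending only on $\nu$, with the following property. Under Assumptions~\ref{as:clock}--\ref{as:conn} with $\rho\le\mu\le1/2$, the worst-case local error \eqref{eq:E} of every deterministic algorithm with margin $\mu$ satisfies
\[
E\ge c_2\,\rho T\big(\log N+N2^{-C_2\mu/\rho}\big).
\]
\end{theorem}
\begin{proof}
Let $J=\lfloor\log_2N\rfloor\ge2$ and $N_0=2^J$. Start with resting relays, exact time bases and alternating gaps. The segment $0,N_0$ is quiet. For $k\le J-1$, applying Lemma~\ref{lem:drift} $k$ times gives a quiet segment of length $2^{J-k}$ and slope at least $k\lambda\rho/2$. By Lemma~\ref{lem:shuttle},
\begin{equation}\label{eq:log}
E\ge(J-1)\lambda\rho/2 .
\end{equation}
Now let $k=\lceil128\mu/(\lambda\nu\rho)\rceil$, which is at most $C_2\mu/\rho$ for a suitable $C_2$. If $k\le J-1$, the slope is at least $64\mu/\nu$, and Lemma~\ref{lem:shuttle} gives $E\ge\rho2^{J-k}$. If $k\ge J$, then \eqref{eq:log} gives $E\ge\lambda\rho2^{J-k}/2$. Averaging this bound with \eqref{eq:log} proves the theorem.
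\end{proof}

\begin{corollary}\label{cor:tight}
Let $E^*$ be the infimum of \eqref{eq:E} over the deterministic algorithms with margin $\mu$, under Assumptions~\ref{as:clock}--\ref{as:conn}. There are $c,C>0$, depending only on $\nu$, such that for $C\rho\le\mu\le1/2$,
\[
c\big(\log N+N2^{-C\mu/\rho}\big)\le\frac{E^*}{\rho T}\le C\big(\log N+N2^{-c\mu/\rho}\big).
\]
\end{corollary}
\begin{proof}
Combine Theorem~\ref{thm:lower} with Theorem~\ref{thm:upper} for $m=\min\{\lfloor\mu/(C_1\rho)\rfloor,\lceil\log_2N\rceil\}$.
\end{proof}

\begin{theorem}\label{thm:decoupled}
There are $c_3,\alpha>0$, depending only on $\nu$, with the following property. Under Assumptions~\ref{as:clock}--\ref{as:conn} with $\rho\le\mu\le1/2$, the worst-case local error \eqref{eq:E} of every decoupled deterministic algorithm with margin $\mu$ satisfies
\[
E\ge c_3\,\rho T\big(N^\alpha+N(\rho/\mu)^{1/\alpha}\big).
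\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:lower} we may assume $N\ge8$. Put $G=4H$, and define $\alpha$ by $G^\alpha=4/3$. Let $J$ be the largest integer with $N_0\triangleq8G^J\le N$. Starting as in the proof of Theorem~\ref{thm:lower}, one application of Lemma~\ref{lem:drift} gives a quiet segment of length $4G^J$ and slope at least $\lambda\rho/2$.

For $k<J$, the number $4\cdot3^kG^{J-k}$ is divisible by $16H$. Hence, for each $k\le J$, Lemma~\ref{lem:squeeze} can be applied $k$ times. It gives a quiet segment of length $4\cdot3^kG^{J-k}$ and slope at least $G^{\alpha k}\lambda\rho/2$. By Lemma~\ref{lem:shuttle},
\begin{equation}\label{eq:poly}
E\ge G^{\alpha J}\lambda\rho/2 .
\end{equation}
Now let $k$ be the least integer with $G^{\alpha k}\ge128\mu/(\lambda\nu\rho)$. If $k\le J$, Lemma~\ref{lem:shuttle} gives $E\ge\rho G^{J-k}$. If $k>J$, then \eqref{eq:poly} gives $E\ge\lambda\rho G^{J-k}/2$. Finally,
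\[
G^J>\frac{N}{8G},\qquad G^{-k}>\frac1G\Big(\frac{\lambda\nu\rho}{128\mu}\Big)^{1/\alpha}.
\]
Averaging the two bounds on $E$ completes the proof.
\end{proof}

\begin{remark}
Let $\mu=C_1\rho\lceil\log_2N\rceil\le1/2$. The algorithm of Section~\ref{sec:main} has local error $O(\rho T\log N)$, whereas every decoupled deterministic algorithm has local error $\Omega(\rho TN/(\log N)^{1/\alpha})$. By \eqref{eq:upper} with $m=1$, an error $O(\rho TN)$ is attainable across the whole fleet. Up to logarithmic factors, a decoupled algorithm can therefore promise no more for adjacent UAVs than can be promised for the two most distant ones.
\end{remark}

\section{CONCLUSION}\label{sec:concl}
This paper studied the coordination error between nearby UAVs over time-varying digraphs that are locally connected in an integral sense. Under Assumptions~\ref{as:clock}--\ref{as:conn}, an event-triggered algorithm makes this error logarithmic in the size of the airspace. Any deterministic algorithm that does so needs a pace margin of order $\rho\log N$ and must use spatial information.

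The results concern orders of growth. The constant $C_1$ obtained here is far too large for direct use in design, and the exponent $\alpha$ is small. Communication delays and recovery from an unsynchronized start are not treated. The lower bounds use fleets in which many UAVs gather in a small region, and whether they persist under a bound on the density remains open.

\end{document}
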